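# Universality and undecidability for semicoercive variational hemivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the set of loads for which a semicoercive variational hemivariational inequality is solvable. We consider systems on a bounded interval, with any finite number of components. The bilinear form is symmetric, the constraints on the unknown and its derivative are convex and polyhedral, all coefficients are constant and rational, and the law $\beta$ is bounded and piecewise affine. The loads at which the recession condition holds with equality realize every $F_\sigma$ subset of a cube, already for one fixed convex problem with a one-dimensional kernel. Solvability for rational loads is undecidable. If the condition $\beta(-\infty)\le\beta\le\beta(+\infty)$ fails, then every closed subset of $[0,1]$ is the set of admissible nonnegative multipliers along a line of loads with increasing resultant, and the limit load of a problem with rational data can be a noncomputable number.

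**Keywords:** Variational hemivariational inequalities, recession function, limit load, chattering, undecidability.

## 1. Introduction

Variational hemivariational inequalities originate in the work of P.D. Panagiotopoulos on structures subject to unilateral constraints and nonmonotone reactions. When the structure is not anchored, the problem is only semicoercive and only some loads can be carried. The question of which ones goes back to Fichera [8], Lions and Stampacchia [14], and Landesman and Lazer [13]. For hemivariational inequalities it was taken up in [18].

Goeleven and Théra [11] sought necessary and sufficient conditions for solvability. For laws with $\beta(-\infty)\le\beta\le\beta(+\infty)$, they obtained a necessary inequality which, for symmetric forms, is sufficient when it is strict. Two gaps remain. One is the case of equality. The other concerns laws that do not obey these bounds, such as the softening laws of adhesives. We show that no algorithmic criterion can fill either gap, and we describe the sets of loads that arise. Since the results are of this kind, we deliberately restrict the data to a narrow class.

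Let $V=H^1(0,1)^m$, with
$$\|u\|^2=\int_0^1|u'|^2\,dx+|u(0)|^2,\qquad \gamma u=(u(0),u(1)).$$
We use the same notation for any number of components. For a continuous bilinear form $a$ on $V$, let $A:V\to V^*$ be the associated operator. Our assumptions are the following.

$(\mathcal H_1)$ There are constant symmetric rational matrices $Q,Q_\partial$ such that
$$a(u,v)=\int_0^1Q(u,u')\cdot(v,v')\,dx+Q_\partial\gamma u\cdot\gamma v.$$

$(\mathcal H_2)$ $\dim\operatorname{Ker}A<\infty$, and $a$ is coercive on $(\operatorname{Ker}A)^\perp$.

$(\mathcal H_3)$ The set
$$K=\{u\in V\mid (u(x),u'(x))\in\Gamma\text{ a.e.},\ \gamma u\in\Gamma_\partial\}$$
is nonempty, where $\Gamma,\Gamma_\partial$ are closed convex polyhedra defined by rational inequalities.

$(\mathcal H_4)$ $j(s)=\int_0^s\beta(t)\,dt$, where $\beta$ is bounded, right-continuous and piecewise affine, with finitely many pieces and with rational breakpoints and coefficients. Jumps are allowed.

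A pair $(a,K)$ satisfying $(\mathcal H_1)$ through $(\mathcal H_3)$ is called a *structure*, and a function $\beta$ satisfying $(\mathcal H_4)$ is called a *law*. A law equals a constant $\beta_\pm$ near $\pm\infty$. The Clarke gradient $\partial j(s)$ is the interval between the one-sided limits of $\beta$ at $s$, and $j^o(s,d)=\max\{\xi d\mid\xi\in\partial j(s)\}$; see [5].

Given $f\in V^*$, Problem $(\mathcal P)$ consists in finding $u\in K$ such that
$$a(u,v-u)+\sum_{i=1}^m\int_0^1j^o(u_i,v_i-u_i)\,dx\ \ge\ \langle f,v-u\rangle,\qquad\forall v\in K.$$
This is the problem of [11] on a disjoint union of $m$ intervals, with the indicator of $K$ as convex term. We do not require the normalization $0\in K$. For $\beta=0$, the problem is to minimize the convex quadratic functional $\frac12a(u,u)-\langle f,u\rangle$ on $K$.

A load $f$ is *admissible* if $(\mathcal P)$ has a solution. Its restriction to $\operatorname{Ker}A$ is its *resultant*. It is *rational* if
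$$\langle f,v\rangle=\int_0^1g\cdot v\,dx+g_\partial\cdot\gamma v$$
with constant rational vectors $g,g_\partial$. A *rational family* has the form $f_\lambda=f_0+\sum_{i=1}^n\lambda_if_i$, where $\lambda\in\mathbb R^n$ and $f_0,\dots,f_n$ are rational loads.

The next lemma allows us to switch off the law on some components.

**Lemma 1** *Let $I\subset\{1,\dots,m\}$, and suppose that the components $u_i$, $i\notin I$, are bounded below uniformly on $K$. Let $(\mathcal P_I)$ be Problem $(\mathcal P)$ with the sum restricted to $I$. Then there are $L\in\mathbb Q^m$ and a rational load $f_*$ such that $u$ solves $(\mathcal P_I)$ for $(a,K,f)$ if and only if $u+L$ solves $(\mathcal P)$ for $(a,K+L,f+f_*)$. Moreover,*
$$\langle f_*,w\rangle=\beta_+\sum_{i\notin I}\int_0^1w_i\,dx,\qquad\forall w\in\operatorname{Ker}A.$$

**Proof.** Put $L_i=0$ for $i\in I$. For $i\notin I$, take $L_i$ so large that $u_i+L_i$ lies beyond the last breakpoint of $\beta$ for every $u\in K$. Then $j^o(u_i+L_i,d)=\beta_+d$, and it suffices to set $\langle f_*,v\rangle=a(L,v)+\beta_+\sum_{i\notin I}\int_0^1v_i\,dx$. This load is rational, since $\int_0^1v'\,dx=v(1)-v(0)$. □

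Let $K_\infty$ be the recession cone of $K$. In our setting the recession function of [11] is
$$J_\infty(w)=\sum_i\int_0^1(\beta_+w_i^+-\beta_-w_i^-)\,dx.$$
The hypothesis on the law and the necessary condition mentioned above read
$$\beta_-\le\beta(s)\le\beta_+,\qquad\forall s\in\mathbb R, \tag{1}$$
$$\langle f,w\rangle\le J_\infty(w),\qquad\forall w\in\operatorname{Ker}A\cap K_\infty. \tag{2}$$
Recession methods and their applications are developed in [1], [2], [4], [17]. Equality in (2) is usually treated under additional compatibility or closedness assumptions. For a convex quadratic function on a finite-dimensional polyhedron none is needed, by the Frank–Wolfe theorem [10].

We prove the following results for structures with $\dim\operatorname{Ker}A=1$ and sufficiently many components.

- For every law, including $\beta=0$, one fixed structure realizes all $F_\sigma$ subsets of $[0,1]^n$ as sets of admissible parameters, with equality in (2). No other sets can occur. There is also a fixed structure for which admissibility of rational loads is undecidable (Theorem 1, Corollaries 1 and 2).
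- A law satisfies (1) if and only if the admissible multipliers form an interval for every such structure and every line of loads with nonconstant resultant. For each other law, all closed subsets of $[0,1]$ occur as sets of admissible nonnegative multipliers, and the limit load can be noncomputable (Theorem 2, Corollary 3).

The closest earlier results known to us concern dynamical systems and control. Piecewise affine maps simulate Turing machines [12], [21], and systems with piecewise constant derivatives can perform infinitely many steps in finite time [3]. For discrete-time linear systems, reachability is undecidable with nonconvex control sets, while for convex polytopes [9] gives hardness results. In Theorem 1, by contrast, one can take both the energy and the constraints convex, so the case distinctions of a computation must come from the minimization itself. We know of no earlier undecidability theorem for such problems.

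Our construction draws on several known ideas: chattering extremals [19], [22], the encoding of circuits by linear programs [7], the persistence of solutions of linear programs under small convex perturbations [15], and the quadratic program attached to a complementarity problem [6]. They are linked by Lemma 2, which gives linear differential inequalities with constant rational coefficients whose only solution switches infinitely often.

**Definition 1** *A set $S\subset[0,1]^n$ is an effective $F_\sigma$ set if*
$$S=\bigcup_{k\ge0}C_k,\qquad C_k=[0,1]^n\setminus\bigcup_{l\ge0}B_{k,l},$$
*where the $B_{k,l}$ are open boxes, possibly empty, whose rational endpoints can be computed from $(k,l)$ by an algorithm. It is effectively closed if one can take $C_k=S$ for all $k$.*

## 2. Necessary conditions on the set of admissible loads

The two propositions of this section bound what can be realized. Their proofs are standard recession arguments, and both use the following consequence of $(\mathcal H_2)$. If
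$$u_k\in K,\qquad\|u_k\|\to\infty,\qquad a(u_k,u_k)=O(\|u_k\|), \tag{3}$$
then the component of $u_k$ orthogonal to $\operatorname{Ker}A$ is $O(\|u_k\|^{1/2})$. Hence a subsequence of $u_k/\|u_k\|$ converges strongly to a unit vector $w\in\operatorname{Ker}A\cap K_\infty$.

**Proposition 1** *Let $(\mathcal H_1)$ through $(\mathcal H_4)$ hold.*

*(i) The admissible loads form an $F_\sigma$ subset of $V^*$.*

*(ii) If $f$ is a limit of admissible loads and is not admissible, then $\langle f,w\rangle=J_\infty(w)$ for some nonzero $w\in\operatorname{Ker}A\cap K_\infty$.*

**Proof.** Let $u_k$ be solutions for loads $f^k\to f$.

(i). Suppose that $\|u_k\|\le R$. A subsequence converges weakly in $V$, and uniformly, to some $u\in K$. Since $a\ge0$ and $j^o$ is upper semicontinuous, Fatou's lemma shows that $u$ is a solution for $f$. Thus the loads having a solution of norm at most $R$ form a closed set.

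(ii). By the preceding argument, $\|u_k\|\to\infty$. Testing with a fixed $v\in K$ gives (3); let $w$ be the corresponding limit. The function $j^o(s,-s)+\beta_+s^+-\beta_-s^-$ is bounded, and $a(w,v)=0$. Dividing the same inequality by $\|u_k\|$ therefore gives $J_\infty(w)\le\langle f,w\rangle$. Testing with $u_k+w$ and using dominated convergence gives the reverse inequality. □

Statement (i) below is, for our class, Proposition 3 (iii) and Corollary 1 of [11]. We include a proof because we have dropped the condition $0\in K$.

**Proposition 2** *Let $(\mathcal H_1)$ through $(\mathcal H_4)$ and (1) hold.*

*(i) Every admissible load satisfies (2). If (2) is strict for all $w\ne0$, then $f$ is admissible.*

*(ii) Suppose that $\operatorname{Ker}A=\mathbb Rw$ and $\langle f_1,w\rangle>0$. Then the $\lambda\in\mathbb R$ for which $f_0+\lambda f_1$ is admissible form an interval. If it is nonempty, its supremum is*
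$$\frac{J_\infty(w)-\langle f_0,w\rangle}{\langle f_1,w\rangle}\quad\text{if }w\in K_\infty,\qquad+\infty\quad\text{otherwise}.$$

**Proof.** (i). For necessity, test with $u+w$ and use (1). For sufficiency, take a minimizing sequence on $K$ for
$$\tfrac12a(u,u)+\sum_i\int_0^1j(u_i)\,dx-\langle f,u\rangle.$$
If it is unbounded, a subsequence satisfies (3). Since $j(s)-\beta_+s^++\beta_-s^-$ is bounded, the limit $w$ satisfies $J_\infty(w)\le\langle f,w\rangle$, a contradiction. So a minimizer exists by weak lower semicontinuity. Fatou's lemma applied to difference quotients shows that it solves $(\mathcal P)$.

(ii). Apply (i) to $w$ and $-w$. The admissible set lies between a closed interval and its interior, and that interval has the stated upper endpoint. □

## 3. Sufficient conditions for a set to be realized

Let $I_k=(2^{-k-1},2^{-k})$ for $k\ge0$. For $i\in\mathbb Z/6\mathbb Z$, let $\chi_i^*$ be the characteristic function of the union of the $I_k$ with $k\equiv i\pmod 6$. We first force these functions by linear constraints.

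With indices modulo 6, put
$$
\begin{aligned}
P_0&=8-12t,&P_1&=8-24t+16t^2,&P_2&=-16t+23t^2,\\
P_3&=-9+14t,&P_4&=-8+28t-23t^2,&P_5&=1+10t-16t^2.
\end{aligned}
$$
Their second derivatives are $0,32,46,0,-46,-32$. Hence the $6\times6$ matrix $M_{il}=P''_{l-i}$ is skew-symmetric.

**Lemma 2** *Consider the following conditions on $T,y,\eta\in H^1(0,1)^6$ and $\zeta\in H^1(0,1)$, where $\chi$ stands for $T'$:*
$$\chi_i\ge0,\qquad\sum_i\chi_i=1,\qquad y'=\eta,\qquad\eta'=M\chi,\qquad\zeta'\ge y_i\quad\text{for all }i,$$
$$T(0)=y(0)=\eta(0)=0,\qquad\zeta(0)=0,$$
$$y_i(1)=P_{-i}(0),\qquad\eta_i(1)=-P'_{-i}(0),\qquad\zeta(1)=\tfrac{20}7.$$
*They have exactly one solution. It is Lipschitz continuous, and $\chi=\chi^*$.*

**Proof.** Direct substitution gives $4P_i(\frac12)=P_{i+1}(0)$ and $2P_i'(\frac12)=P'_{i+1}(0)$. Thus the functions
$$y_i^*(x)=4^{-k}P_{k-i}(1-2^kx),\qquad x\in I_k,$$
extend to $C^{1,1}$ functions on $[0,1]$. They have the prescribed boundary data and satisfy $(y^*)''=M\chi^*$.

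The differences $P_0-P_1,\dots,P_0-P_5$ are
$$4t(3-4t),\quad8+4t-23t^2,\quad17-26t,\quad16-40t+23t^2,\quad(1-2t)(7-8t).$$
All are positive on $(0,\frac12)$. So on $I_k$ the component of $y^*$ with index $k$ modulo 6 is strictly larger than the others. Consequently,
$$\int_0^1\max_iy_i^*\,dx=\int_0^1\chi^*\cdot y^*\,dx=\sum_{k\ge0}8^{-k}\int_0^{1/2}P_0\,dt=\tfrac{20}7.$$
This gives a solution, with $\zeta'=\max_iy_i^*$.

Now take any solution. Define $s$ by $s''=\chi^*$ and $s(0)=s'(0)=0$, so that $Ms=y^*$. The function $y-y^*$ and its derivative vanish at both ends. Two integrations by parts and the skew-symmetry of $M$ yield
$$0=\int_0^1(\zeta'-\chi^*\cdot y^*)\ \ge\int_0^1\chi^*\cdot(y-y^*)=\int_0^1s\cdot M(\chi-\chi^*)=\int_0^1y^*\cdot(\chi^*-\chi).$$
The last integrand is nonnegative, and is positive almost everywhere on $\{\chi\ne\chi^*\}$. Hence $\chi=\chi^*$ and $y=y^*$. The value of $\zeta(1)$ then forces $\zeta'=\max_iy_i^*$. □

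From now on $\theta=2^{-6}$. The next lemma adapts the usual simulation of machines by piecewise affine maps [12], [21]. The sequence it produces does not depend on $\lambda$.

**Lemma 3** *Let $S\subset[0,1]^n$ be an effective $F_\sigma$ set. There are an integer $G$, rational linear forms $L_1,\dots,L_G,H,A_1^\pm,\dots,A_n^\pm$, and vectors $\xi_\nu\in[0,1]^G$ $(\nu\ge0)$, with $\xi_0$ rational, such that*
$$\xi_{\nu,i}=\big(L_i(\xi_{\nu-1};\xi_{\nu,1},\dots,\xi_{\nu,i-1})\big)^+,\qquad\nu\ge1,\ 1\le i\le G, \tag{4}$$
*and such that the functions*
$$g_\nu(\lambda)=\min\Big\{H(\xi_\nu),\ \min_i\big(\lambda_i-A_i^-(\xi_\nu)\big),\ \min_i\big(A_i^+(\xi_\nu)-\lambda_i\big)\Big\}$$
*have the following properties for $\lambda\in[0,1]^n$.*

*(i) $\lambda\in S$ if and only if $\sup_{\nu\ge1}\theta^{-\nu}g_\nu(\lambda)<\infty$.*

*(ii) If $S$ is effectively closed, the data can be chosen so that $\lambda\in S$ if and only if $g_\nu(\lambda)\le0$ for all $\nu\ge1$.*

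**Proof.** Part 1. In Definition 1 we may assume that the $C_k$ increase, by replacing the boxes of level $k$ with all intersections $B_{0,l_0}\cap\dots\cap B_{k,l_k}$. Exhausting boxes from inside, we may also assume that each has the form
$$\prod_{i=1}^n(3d_i^--1,\,3d_i^++(-1)),$$
with $d_i^\pm$ dyadic numbers in $[0,1)$. List all pairs $(k,B)$, where $B$ is a box of level $k$, in a computable sequence in which each pair occurs infinitely often.

We use output variables $d_i^\pm,e,h$. Initially $e=1$ and the others vanish. At every step $e$ is multiplied by $\theta$, so that $e_\nu=\theta^\nu$. By default, $h$ is multiplied by $\theta$ and the $d_i^\pm$ are unchanged. A step may override one default with one of the commands
$$d_i^\pm\leftarrow0,\quad d_i^\pm\leftarrow\tfrac12d_i^\pm,\quad d_i^\pm\leftarrow\tfrac12(1+d_i^\pm),\quad h\leftarrow0,\quad h\leftarrow\theta e,\quad h\leftarrow2\theta h.$$
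All these variables stay in $[0,1]$.

For each pair $(k,B)$ in turn, we proceed as follows. While $h=0$, write the numbers $d_i^\pm$ of $B$, digit by digit. Then execute $h\leftarrow\theta e$, execute $h\leftarrow2\theta h$ exactly $k$ times, and execute $h\leftarrow0$. This sequence of commands is computable. Since counter machines compute all computable functions [16], some counter machine issues it, with finitely many default steps between successive commands.

Let $H$ read $h$ and let $A_i^\pm$ read $3d_i^\pm-1$. If $g_\nu(\lambda)>0$, then $h_\nu>0$, so the box of the current pair $(k,B)$ is completely written. In that case
$$\lambda\in B,\qquad\lambda\notin C_k,\qquad\theta^{-\nu}g_\nu(\lambda)\le2^k.$$
For $\lambda\in C_{k_0}$ this forces $k<k_0$, and the supremum in (i) is finite. If all $C_k$ equal $S$, it shows that $g_\nu\le0$ on $S$.

Conversely, let $\lambda\notin S$ and $k\ge0$. Some box $B$ of level $k$ contains $\lambda$. For infinitely many $\nu$, this box is displayed and $h_\nu=2^k\theta^\nu$. For large such $\nu$ we have $g_\nu(\lambda)=h_\nu$. This proves (i) and (ii).

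Part 2. It remains to write the machine in the form (4). Encode its control state by variables equal to 0 or 1, and a counter with value $N$ by $z=2^{-N}$. Incrementing and decrementing are linear in $z$. The number $(2z-1)^+$ is 1 if $N=0$ and 0 otherwise.

Let $r$ be the vector of all these variables and the output variables. Each transition $\tau$ of the machine acts on $r$ by a rational affine map $F_\tau$. On valid configurations its indicator $\delta_\tau(r)$ is a state variable, or the minimum of a state variable and a test bit or its complement. The next configuration is therefore, coordinate by coordinate,
$$\Big(\sum_\tau\min\{\delta_\tau(r),F_\tau(r)^+\}\Big)^+.$$
Since $\min\{s,t\}=s-(s-t)^+$, this expression uses only rational affine maps and positive parts.

Let $\xi_\nu$ consist of a coordinate equal to 1, copied from step to step, followed by the positive parts evaluated at step $\nu$, in order of evaluation. In $\xi_0$ the intermediate coordinates are set to zero. The constant coordinate turns all affine forms into linear ones, and (4) follows. The $\xi_\nu$ are bounded. Dividing them by a large integer, and multiplying $H$ and $A_i^\pm$ by it, places them in $[0,1]^G$. □

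We now obtain the functions $g_\nu$ from a coercive convex problem.

**Proposition 3** *Let $S\subset[0,1]^n$ be an effective $F_\sigma$ set. There are a structure $(a_0,K_0)$, with $a_0$ coercive and $K_0$ bounded in $W^{1,\infty}$, a rational family $f_\lambda^0$, a rational affine function $\sigma(u,u')$ and an integer $p\ge3$ with the following properties. For $\lambda\in[0,1]^n$, let $u_\lambda$ be the minimizer on $K_0$ of*
$$E_\lambda(u)=\tfrac12a_0(u,u)-\langle f_\lambda^0,u\rangle,$$
*and put $\sigma_\lambda=\sigma(u_\lambda,u_\lambda')$. Then:*

*(i) $\lambda\in S$ if and only if $\sigma_\lambda(x)\le Rx^p$ a.e. for some $R\ge0$;*

*(ii) if $S$ is effectively closed, the data can be chosen so that $\lambda\in S$ if and only if $\sigma_\lambda\le0$ a.e.*

**Proof.** Part 1: storing sequences. We include the components and constraints of Lemma 2. Then $\chi=T'$ equals $\chi^*$ at every feasible point, and may be used in further linear constraints. For $\nu\ge1$ and $0\le i\le5$, put $I_{\nu,i}=I_{6(\nu-1)+i}$. This interval has length $2^{-i-1}\theta^{\nu-1}$.

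A *register* is a pair of vector-valued functions $X,Y$ subject, component by component, to
$$|X'|\le\chi_0,\qquad|Y'|\le\chi_2,\qquad|X-Y|\le1-\chi_3,\qquad0\le X(1)=Y(1)\le1. \tag{5}$$
Their components are bounded by 2. Where $\chi_3=0$, the third constraint follows from the others.

Set $X_0=X(1)$. By (5), $X$ has a constant value $X_\nu$ on $I_{\nu,1}\cup\dots\cup I_{\nu,5}$. It passes from $X_{\nu-1}$ to $X_\nu$ across $I_{\nu,0}$, and $Y$ does the same across $I_{\nu,2}$. In particular,
$$(Y,X)=(X_{\nu-1},X_\nu)\quad\text{on }I_{\nu,1}.$$
For a rational linear form $\ell$, the infinite system $\ell(X_{\nu-1},X_\nu)\le0$, $\nu\ge1$, is therefore equivalent to the single pointwise constraint
$$\ell(Y,X)\le C(1-\chi_1), \tag{6}$$
provided that the integer $C$ is large enough.

Let $\hat X,\hat Y$ be the piecewise affine interpolants of $X,Y$ at the points $2^{-k}$. Then
$$\tfrac12\int_0^1(|X'|^2+|Y'|^2)=D(X)+\tfrac12\int_0^1\big(|X'-\hat X'|^2+|Y'-\hat Y'|^2\big), \tag{7}$$
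where
$$D(X)=5\sum_{\nu\ge1}\theta^{1-\nu}|X_\nu-X_{\nu-1}|^2.$$

Part 2: running the machine. Take the data of Lemma 3. Let $\Lambda\ge1$ be an integer bounding the absolute values of the coefficients of all $L_i$. Put
$$\varepsilon=\frac1{16\Lambda},\qquad c=(\varepsilon,\varepsilon^2,\dots,\varepsilon^G),\qquad\kappa=\theta^{p-1},$$
where $p\ge3$ is so large that $100\kappa\le\varepsilon^G$.

Take a register $(X,Y)$ of dimension $G$ with $X_0=\kappa\xi_0$. By means of (6), impose
$$X_{\nu,i}\ge0,\qquad X_{\nu,i}\ge L_i(\kappa X_{\nu-1};X_{\nu,1},\dots,X_{\nu,i-1}),\qquad\nu\ge1. \tag{8}$$
We claim that
$$E^1(X,Y)=\tfrac12\|X\|^2+\tfrac12\|Y\|^2+\int_0^1c\cdot X\,dx$$
is minimized by a register whose values are $X_\nu^*=\kappa^{\nu+1}\xi_\nu$.

Write $b=X-\hat X$ and $\omega=\frac14+\frac{31}{64}+\frac1{256}=\frac{189}{256}$. By (7),
$$
\begin{aligned}
E^1={}&\Big[D(X)+\omega\sum_{\nu\ge1}\theta^{\nu-1}c\cdot X_\nu\Big]+\tfrac14c\cdot X_0+\int_0^1\big(\tfrac12|b'|^2+c\cdot b\big)\\
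&+\tfrac12\int_0^1|Y'-\hat Y'|^2+\tfrac12|X(0)|^2+\tfrac12|Y(0)|^2.
\end{aligned}
\tag{9}
$$
The function $b$ vanishes outside the intervals $I_{\nu,0}$. Among such functions, the integral containing $b$ is minimized by the solution $b^*$ of $(b^*)''=c$ on each $I_{\nu,0}$. Its components have slopes at most $\frac14$ in absolute value.

Since $|X^*_{\nu,i}-X^*_{\nu-1,i}|\le\kappa^\nu$, the interpolants $\hat X^*,\hat Y^*$ of the values $X_\nu^*$ have slopes at most $8\kappa$ in absolute value. Hence $(\hat X^*+b^*,\hat Y^*)$ satisfies (5). It satisfies (8) by (4), and it vanishes at $x=0$. So it minimizes every term of (9) outside the bracket.

To treat the bracket, take any feasible register and write $X_\nu-X_\nu^*=\kappa^{\nu+1}d_\nu$, with $d_0=0$. Since $\kappa\le\theta^2$,
$$\Big|\frac{\partial D}{\partial X_{\nu,i}}(X^*)\Big|\le10\theta^{1-\nu}\kappa^\nu+10\theta^{-\nu}\kappa^{\nu+1}\le20\kappa\theta^{\nu-1}\le\tfrac15\varepsilon^i\theta^{\nu-1}.$$
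By convexity of $D$, the bracket at $X$ minus the bracket at $X^*$ is at least $\sum_{\nu,i}W_{\nu,i}d_{\nu,i}$, where
$$W_{\nu,i}=\omega_{\nu,i}\,\kappa^{\nu+1}\theta^{\nu-1}\varepsilon^i,\qquad\tfrac12\le\omega_{\nu,i}\le1.$$
All these series converge absolutely, because the $X_\nu$ are bounded.

Number the pairs $(\nu,i)$ lexicographically by one index $k$. Then $W_{k+1}\le2\varepsilon W_k$, so $\sum_{k>l}W_k\le4\varepsilon W_l$. Comparing (8) with (4) gives $d_k^-\le\Lambda\sum_{l<k}|d_l|$. Therefore
$$\sum_kW_kd_k=\sum_kW_k|d_k|-2\sum_kW_kd_k^-\ \ge\ (1-8\varepsilon\Lambda)\sum_kW_k|d_k|\ \ge\ 0.$$
This proves the claim. The minimizer is unique by strict convexity.

Part 3: reading the parameter. Take a second register $(Z,\tilde Z)$, of dimension $n$, and impose $Z_\nu=\kappa Z_{\nu-1}$ by means of (6). Then
$$D(Z)=\tfrac\rho2|Z_0|^2,\qquad\rho=\frac{10(1-\kappa)^2}{1-\kappa^2/\theta}\in\mathbb Q.$$
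By (7), for $\lambda\in[0,1]^n$ the functional
$$E^2_\lambda(Z,\tilde Z)=\tfrac12\|Z\|^2+\tfrac12\|\tilde Z\|^2-\rho\kappa\,\lambda\cdot Z(1)$$
is uniquely minimized by the piecewise affine register with values $Z_\nu=\kappa^{\nu+1}\lambda$. This register is feasible, as in Part 2.

Let $U$ collect the components of Lemma 2 and the two registers, and set
$$\langle f_\lambda^0,U\rangle=\rho\kappa\,\lambda\cdot Z(1)-\int_0^1c\cdot X\,dx.$$
We have determined the unique feasible minimizer $U_\lambda$ of $\frac12\|U\|^2-\langle f_\lambda^0,U\rangle$.

Part 4: comparing the two registers. Consider the linear forms
$$\phi_0=H(X),\qquad\phi_{2i-1}=Z_i-A_i^-(X),\qquad\phi_{2i}=A_i^+(X)-Z_i,\qquad1\le i\le n.$$
Let $C_0$ be an integer bounding their absolute values at all feasible points. Add components $s_1,\dots,s_{2n}$, write $z_i=s_i'$ and $z_0=\phi_0$, and impose
$$s_i(0)=0,\qquad-C_0\le z_i\le z_{i-1},\qquad z_i\le\phi_i,\qquad1\le i\le2n.$$
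This completes the definition of $K_0$, which is bounded in $W^{1,\infty}$.

The quadratic form
$$\mathcal G(U,s)=|s(0)|^2+\sum_{i=1}^{2n}\int_0^1(z_{i-1}-z_i)(\phi_i-z_i)\,dx$$
is nonnegative on $K_0$. For each feasible $U$ it vanishes at exactly one feasible $s$, given by $z_i=\min\{\phi_0,\dots,\phi_i\}$. The part of its integrand which is quadratic in $z_1,\dots,z_{2n}$ is
$$\tfrac12\Big(z_1^2+z_{2n}^2+\sum_{i=2}^{2n}(z_i-z_{i-1})^2\Big),$$
and this is positive definite. Hence $\mathcal G\ge c_1\|s\|^2-C_1\|U\|^2$ on the whole space, with $c_1>0$. For a small rational $\delta>0$, the symmetric form defined by
$$a_0(u,u)=\|U\|^2+\delta\,\mathcal G(U,s),\qquad u=(U,s),$$
is therefore coercive, and it satisfies $(\mathcal H_1)$.

The minimizer of $E_\lambda$ on $K_0$ has $U=U_\lambda$ and $\mathcal G=0$, since both parts of $E_\lambda$ are then minimal. Put $\sigma=z_{2n}-C_0(1-\chi_1)$. Then
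$$\sigma_\lambda=\kappa^{\nu+1}g_\nu(\lambda)\ \text{ on }I_{\nu,1},\qquad\sigma_\lambda\le0\ \text{ a.e. elsewhere}.$$
On $I_{\nu,1}$, the ratio of $x^p$ to $\kappa^{\nu+1}\theta^\nu$ lies between two positive constants independent of $\nu$. Both assertions now follow from Lemma 3. □

**Theorem 1** *Let $\beta$ be any law, possibly zero, and let $S\subset[0,1]^n$ be an effective $F_\sigma$ set. There are a structure $(a,K)$, a nonzero $w\in V$ and a rational family $f_\lambda$ such that*
$$\operatorname{Ker}A=\mathbb Rw,\qquad\operatorname{Ker}A\cap K_\infty=\mathbb R_+w,\qquad\langle f_\lambda,w\rangle=J_\infty(w)\quad\text{for all }\lambda,$$
*and such that, for $\lambda\in[0,1]^n$, the load $f_\lambda$ is admissible if and only if $\lambda\in S$.*

**Proof.** Part 1. Suppose that $\beta=0$. To the unknown $u\in K_0$ of Proposition 3, add components $r_0,\dots,r_p,\tau$ subject to
$$r_i\ge0,\qquad\tau\ge0,\qquad\sigma(u,u')\le r_p+\tau'.$$
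Let the energy be $E_\lambda(u)+\frac12N(r)+\frac12\|\tau\|^2$, where
$$N(r)=\int_0^1|r_0'|^2+\sum_{i=1}^p\Big(\int_0^1|r_i'-ir_{i-1}|^2+r_i(0)^2\Big).$$
Successive integration shows that $N(r)+r_0(0)^2$ is equivalent to $\|r\|^2$. Moreover, $N(r)=0$ exactly when $r_i=Rx^i$ for some constant $R$. Thus $(\mathcal H_2)$ holds, and the kernel is spanned by the vector $w$ with $u=0$, $r_i=x^i$, $\tau=0$. The constraints give $w\in K_\infty$ and $-w\notin K_\infty$. The load vanishes on $w$.

Fix $\lambda\in[0,1]^n$. The energy is at least $E_\lambda(u_\lambda)$ on $K$. For $R\ge0$, the point
$$u=u_\lambda,\qquad r_i=Rx^i,\qquad\tau(x)=\int_0^x(\sigma_\lambda(t)-Rt^p)^+\,dt$$
belongs to $K$. By dominated convergence, its energy tends to $E_\lambda(u_\lambda)$ as $R\to\infty$. So this number is the infimum.

A point of $K$ attains it if and only if $u=u_\lambda$, $\tau=0$ and $r_i=Rx^i$. Such a point exists if and only if $\sigma_\lambda\le Rx^p$ for some $R\ge0$. By Proposition 3 (i), this means $\lambda\in S$.

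Part 2. All components are bounded below on $K$. For a general law, apply Lemma 1 with $I=\emptyset$. Since $w\ge0$, the new loads take the value $\beta_+\sum_i\int_0^1w_i=J_\infty(w)$ at $w$. □

In Theorem 1 the resultant is the same for all $\lambda$. When (1) fails, arbitrary effectively closed sets also occur along families with increasing resultant.

**Theorem 2** *Let $\beta$ be a law that does not satisfy (1), and let $S\subset[0,1]^n$ be effectively closed. There are a structure with $\operatorname{Ker}A=\mathbb Rw$ and a rational family $f_\lambda$ such that:*

*(i) $\langle f_\lambda,w\rangle$ depends only on $\lambda_1$ and is strictly increasing in it;*

*(ii) for $\lambda\in[0,\infty)\times[0,1]^{n-1}$, the load $f_\lambda$ is admissible if and only if $\lambda\in S$.*

**Proof.** Part 1. The change $u\mapsto-u$ replaces $\beta(s)$ by $-\beta(-s)$. We may therefore assume that $\beta^*:=\sup\beta>\beta_+$. Put $\bar\beta(s)=\max\partial j(s)$, and let $s^*$ be the largest point where $\bar\beta=\beta^*$. It is a breakpoint, so $s^*$ and $\beta^*$ are rational.

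We claim that there are positive rationals $b,k,\varepsilon$ and $\iota\in\{0,1\}$ such that, for $0\le y\le\varepsilon$ and $s\ge s^*$,
$$\bar\beta(s)-k(s^*+y-s)^+\le\beta^*-by,\quad\text{with equality exactly at }s=s^*+\iota y. \tag{10}$$

If the right limit of $\beta$ at $s^*$ is less than $\beta^*$, take $b=k=1$, $\iota=0$ and $\varepsilon<\beta^*-\sup_{s>s^*}\bar\beta(s)$. Then (10) is immediate.

Otherwise, $\beta$ has a negative slope $-b$ just to the right of $s^*$. Take $k=2b$ and $\iota=1$. Choose $\varepsilon$ so small that $\bar\beta(s)=\beta^*-b(s-s^*)$ on $[s^*,s^*+\varepsilon]$ and $\bar\beta<\beta^*-b\varepsilon$ beyond this interval. For $s\le s^*+y$, the left side of (10) is $\beta^*-by-b(s^*+y-s)$. For $s>s^*+y$, it is less than $\beta^*-by$. The claim follows.

Part 2. Take the data of Proposition 3 (ii), and put
$$y=\varepsilon(1-\lambda_1),\qquad\hat s=s^*+\iota y.$$
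To $u\in K_0$ add four scalar components $\tau,q_1,q_2,r$, subject to
$$q_1'=q_2'=r'=0,\qquad s^*\le q_1\le r,\qquad q_2\ge s^*,\qquad\tau\ge0,$$
$$\sigma(u,u')\le r-q_2+\tau'. \tag{11}$$
These constraints are feasible, since $r$ may be arbitrarily large. Let
$$\Psi(u,\tau,q_2)=E_\lambda(u)+\tfrac12\|\tau\|^2+\tfrac12\int_0^1(q_2-\hat s)^2.$$
We define $a$ and $f_\lambda$ by writing
$$\Psi(u,\tau,q_2)+\tfrac k2\int_0^1(q_1-s^*-y)^2+\tfrac12\int_0^1\big(|q_1'|^2+|q_2'|^2+|r'|^2\big)-(\beta^*-by)\int_0^1r$$
as $\frac12a(\cdot,\cdot)-\langle f_\lambda,\cdot\rangle$ plus a constant. This gives a structure and a rational family. The kernel is spanned by the vector $w$ with $r=1$ and all other components zero. Since $\langle f_\lambda,w\rangle=\beta^*-b\varepsilon(1-\lambda_1)$, assertion (i) holds.

By Lemma 1, which here leaves the resultant unchanged, we may let the law act on $r$ alone. A feasible point is then a solution if and only if, for every feasible point marked with tildes,
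$$
\begin{aligned}
&\Psi'(u,\tau,q_2)(\tilde u-u,\tilde\tau-\tau,\tilde q_2-q_2)+k(q_1-s^*-y)(\tilde q_1-q_1)\\
&\qquad+j^o(r,\tilde r-r)\ \ge\ (\beta^*-by)(\tilde r-r).
\end{aligned}
\tag{12}
$$
If $\lambda_1>1$, then $y<0$. Increasing $r$ alone in (12) would give $\bar\beta(r)>\beta^*$, so there is no solution. From now on $\lambda\in[0,1]^n$, and $(u_\lambda,0,\hat s)$ is the unique minimizer of $\Psi$ under the sole constraint $u\in K_0$.

Part 3. Suppose that (12) has a solution. Varying $q_1$ alone gives $q_1=\min\{r,s^*+y\}$. Increasing $q_1$ and $r$ by the same amount then gives
$$\bar\beta(r)-k(s^*+y-r)^+\ge\beta^*-by.$$
By (10), equality holds and $r=\hat s$.

Now test with
$$(\tilde u,\tilde\tau,\tilde q_2)=(u_\lambda,0,\hat s),\qquad\tilde q_1=q_1+t,\qquad\tilde r=r+t.$$
This point is feasible for large $t>0$. The terms containing $t$ cancel, by the equality just obtained. Hence the first term of (12) is nonnegative, and convexity gives $\Psi(u_\lambda,0,\hat s)\ge\Psi(u,\tau,q_2)$. It follows that $(u,\tau,q_2)=(u_\lambda,0,\hat s)$. Constraint (11) becomes $\sigma_\lambda\le0$, so $\lambda\in S$.

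Part 4. Conversely, let $\lambda\in S$. Then $\sigma_\lambda\le0$, and the point
$$u=u_\lambda,\qquad\tau=0,\qquad q_1=q_2=r=\hat s$$
is feasible. The first term of (12) is nonnegative by minimality. Since $\hat s\le s^*+y$, $\tilde q_1\le\tilde r$ and $\bar\beta(\hat s)\in\partial j(\hat s)$, the other two terms on the left add up to at least
$$\big[\bar\beta(\hat s)-k(s^*+y-\hat s)\big](\tilde r-\hat s)=(\beta^*-by)(\tilde r-\hat s).$$
Thus (12) holds. □

One additional real parameter removes the requirement of effectivity, through the classical construction of universal sets. Let $(B_l)$ list all open rational boxes of $\mathbb R^n$. Index the ternary digits of a point $t$ of the Cantor set by pairs $(k,l)$, in a computable way. Put
$$\mathcal U_k=\{(\lambda,t)\in[0,1]^{n+1}\mid t\text{ is in the Cantor set, and }\lambda\notin B_l\text{ whenever }t_{k,l}=2\}.$$
On the Cantor set, the condition $t_{k,l}=2$ is described by a computable finite union of open rational intervals. So the $\mathcal U_k$ are effectively closed, uniformly in $k$. Every closed subset of $[0,1]^n$ is a section of $\mathcal U_0$ at some $t$, and every $F_\sigma$ subset is a section of $\bigcup_k\mathcal U_k$.

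**Corollary 1** *For every law and every $n\ge1$, there are one structure with a one-dimensional kernel and one rational family $f_{\lambda,t}$ such that the sets*
$$\{\lambda\in[0,1]^n\mid f_{\lambda,t}\text{ is admissible}\},\qquad t\in[0,1],$$
*are exactly the $F_\sigma$ subsets of $[0,1]^n$. All these loads satisfy (2) with equality.*

**Proof.** Apply Theorem 1 to $\bigcup_k\mathcal U_k$. By Proposition 1 (i), no other sets occur. □

**Corollary 2** *For every law, there are one structure with a one-dimensional kernel and rational loads $f_0,f_1$ with the following properties. All loads $f_0+\lambda f_1$ satisfy (2) with equality. Neither the set of rational $\lambda\in[0,1]$ for which $f_0+\lambda f_1$ is admissible, nor its complement in $\mathbb Q\cap[0,1]$, is recursively enumerable.*

*In particular, no algorithm decides whether a convex quadratic functional satisfying $(\mathcal H_1)$ and $(\mathcal H_2)$, with a rational load and bounded below on a set $K$ satisfying $(\mathcal H_3)$, attains its infimum there.*

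**Proof.** There is a decidable relation $\mathcal R$ such that neither
$$E=\{i\in\mathbb N\mid\exists k\ \forall l\ \mathcal R(i,k,l)\}$$
nor its complement is recursively enumerable [20]. The sets $C_k=\{0\}\cup\{2^{-i}\mid\forall l\ \mathcal R(i,k,l)\}$ are effectively closed, uniformly in $k$. Apply Theorem 1 to their union. Then $f_0+2^{-i}f_1$ is admissible if and only if $i\in E$. For the last assertion take $\beta=0$; the lower bound was obtained in the proof of Theorem 1. □

A real number is *computable* if an algorithm approximates it to any prescribed accuracy. The *limit load* of a family $f_0+\lambda f_1$ is the supremum of its admissible multipliers.

**Corollary 3** *Let $\beta$ be a law. Consider structures with $\operatorname{Ker}A=\mathbb Rw$ and lines of loads $f_0+\lambda f_1$ with $\langle f_1,w\rangle>0$.*

*(i) If (1) holds, the admissible multipliers always form an interval. When it is nonempty, the limit load is given by the formula of Proposition 2.*

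*(ii) If (1) fails, there are one structure and one rational load $f_1$ such that every closed subset of $[0,1]$ is the set of admissible multipliers $\lambda\ge0$ for a suitable $f_0$.*

*(iii) If (1) fails, there are a structure and rational loads $f_0,f_1$ whose limit load is finite and not computable.*

**Proof.** Assertion (i) is Proposition 2 (ii). For (ii), apply Theorem 2 to $\mathcal U_0\subset[0,1]^2$ and absorb the second parameter into $f_0$.

For (iii), let $E\subset\mathbb N$ be recursively enumerable and not decidable, and put $\alpha=\sum_{i\in E}4^{-i-1}$. This number is not computable, since approximations to it would determine its digits in base 4, which are all 0 or 1. It is the limit of a computable nondecreasing sequence of rationals, so $[0,1-\alpha]$ is effectively closed. Theorem 2 gives a rational family with limit load $1-\alpha$. □

**Remark 1** (i) The restriction to closed sets in Corollary 3 (ii) is essentially forced. By Proposition 1 (ii), along such a line the set of admissible multipliers differs from its closure by at most two points.

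(ii) The structures above have many components, and their constraints couple these components and their first derivatives. We do not claim the same results for a single string or beam, for $K=V$, or for constraints on the values of $u$ alone. Nor do we claim that the sets obtained persist under perturbation of the coefficients.

## References

1. S. Adly, E. Ernst and M. Théra, *Stability of the solution set of non-coercive variational inequalities*, Commun. Contemp. Math. **4**, pp. 145-160, 2002.
2. S. Adly, D. Goeleven and M. Théra, *Recession mappings and noncoercive variational inequalities*, Nonlinear Anal. **26**, pp. 1573-1603, 1996.
3. E. Asarin and O. Maler, *Achilles and the Tortoise climbing up the arithmetical hierarchy*, J. Comput. System Sci. **57**, pp. 389-398, 1998.
4. C. Baiocchi, G. Buttazzo, F. Gastaldi and F. Tomarelli, *General existence theorems for unilateral problems in continuum mechanics*, Arch. Rational Mech. Anal. **100**, pp. 149-189, 1988.
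5. F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
6. R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.
7. D. Dobkin, R.J. Lipton and S. Reiss, *Linear programming is log-space hard for P*, Inform. Process. Lett. **8**, pp. 96-97, 1979.
8. G. Fichera, *Problemi elastostatici con vincoli unilaterali: il problema di Signorini con ambigue condizioni al contorno*, Mem. Accad. Naz. Lincei (8) **7**, pp. 91-140, 1964.
9. N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, *On the decidability of reachability in linear time-invariant systems*, Proceedings of HSCC 2019, ACM, pp. 77-86, 2019.
10. M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart. **3**, pp. 95-110, 1956.
11. D. Goeleven and M. Théra, *Semicoercive variational hemivariational inequalities*, J. Global Optim. **6**, pp. 367-381, 1995.
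12. P. Koiran, M. Cosnard and M. Garzon, *Computability with low-dimensional dynamical systems*, Theoret. Comput. Sci. **132**, pp. 113-128, 1994.
13. E.M. Landesman and A.C. Lazer, *Nonlinear perturbations of linear elliptic boundary value problems at resonance*, J. Math. Mech. **19**, pp. 609-623, 1970.
14. J.-L. Lions and G. Stampacchia, *Variational inequalities*, Comm. Pure Appl. Math. **20**, pp. 493-519, 1967.
15. O.L. Mangasarian and R.R. Meyer, *Nonlinear perturbation of linear programs*, SIAM J. Control Optim. **17**, pp. 745-752, 1979.
16. M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.
17. N. Ovcharova and J. Gwinner, *Semicoercive variational inequalities: from existence to numerical solution of nonmonotone contact problems*, arXiv:1511.03033, 2015.
18. P.D. Panagiotopoulos, *Coercive and semicoercive hemivariational inequalities*, Nonlinear Anal. **16**, pp. 209-231, 1991.
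19. H. Robbins, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl. **31**, pp. 85-99, 1980.
20. H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.
21. H.T. Siegelmann and E.D. Sontag, *On the computational power of neural nets*, J. Comput. System Sci. **50**, pp. 132-150, 1995.
22. M.I. Zelikin and V.F. Borisov, *Theory of Chattering Control*, Birkhäuser, Boston, 1994.
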